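# Binary kernel classifiers: polylogarithmically many scores for all convex Lipschitz losses, and a tight bound for shifted logistic losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel logistic regression (KLR), the support vector machine (SVM) and the sparse KLR of Consolo, Manno and Amaldi minimize different losses and generally return different decision functions, or scores. We ask how many scores must be kept in order to compete with all such methods at once. One score is known to suffice for matching losses, a class that excludes the hinge loss and every logistic loss with a nonzero shift. For general convex losses, earlier constructions use a number of scores polynomial in $1/\varepsilon$, where $\varepsilon$ is the tolerance.

We prove that $O(\log^3(1/\varepsilon))$ scores suffice, for every distribution with binary labels and every linear space of bounded functions. For each convex 1-Lipschitz loss, a measurable function of these scores has risk at most $\varepsilon\|g\|_\infty$ above that of any $g$ in the space. For bounded kernels, with the error measured relative to the kernel norm and intercept, the scores can share $O(\varepsilon^{-2})$ centers, and this order is optimal. For the logistic losses with all real shifts, the worst-case number of scores is $\Theta(\log(1/\varepsilon))$. The lower bound uses negative shifts. The upper bounds are existence results and do not provide an efficient training algorithm.

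## 1. Introduction

Kernel logistic regression and the support vector machine both fit a function from a reproducing kernel Hilbert space by minimizing a convex loss. KLR is usually chosen for its class probabilities, and the SVM for its classification guarantee and its sparsity.

Consolo, Manno and Amaldi [1] recently proposed a compromise. Their sparse KLR (S-KLR) extends the formulation of [2] by shifting the argument of the logistic loss. The shift is a hyperparameter, and changing it changes the fitted function.

This raises the question of how much is lost by committing to one loss. When the true class probability is not well represented by functions of moderate norm, different losses extract different information from the input. One could keep a separate model for every loss of interest. We ask whether a small collection of scores, chosen once, can replace all these models.

In this work we show that it can, with a number of scores that is only polylogarithmic in the inverse tolerance. Throughout, labels are binary, scores are bounded, and scores may be combined by an arbitrary measurable function.

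- For all convex Lipschitz losses together, $O(\log^3(1/\varepsilon))$ scores suffice (Theorem 1). The bound does not depend on the distribution, the kernel or the dimension.
- For bounded kernels and comparators of bounded norm, these scores can be expansions over the same $O(\varepsilon^{-2})$ centers. This order cannot be improved (Proposition 1).
- For the shifted logistic losses, two scores cover any interval of shifts of length $1/3$ with arbitrarily small error. For all real shifts, $\Theta(\log(1/\varepsilon))$ scores are sufficient and, in the worst case, necessary (Theorem 2). In particular, the bound in Theorem 1 cannot be replaced by a constant.

Section 2 fixes the setting and reviews earlier work. Section 3 presents the general result and its sparse version, and Section 4 treats shifted logistic losses. Section 5 lists open questions. Proofs are in Appendices A to C.

## 2. Binary kernel classifiers and previous work on simultaneous loss minimization

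### 2.1. Models, losses and scores

Let $(X,Y)$ be a random pair with $Y\in\{0,1\}$. Let $V$ be a linear space of bounded measurable functions of $X$, whose elements we call *scores*. The main example consists of the functions
$$g(x)=\omega\cdot\varphi(x)-b_0,$$
where $\varphi$ is a measurable map into a separable Hilbert space, with kernel $K(x,x')=\varphi(x)\cdot\varphi(x')$ and $K(x,x)\le1$.

A loss $\ell(t,y)$ is convex, or 1-Lipschitz, if it is so in $t\in\mathbb R$ for both labels. Examples are the hinge loss and the shifted logistic losses
$$\ell_\lambda(t,0)=\log(1+e^{\lambda+t}),\qquad \ell_\lambda(t,1)=\log(1+e^{\lambda-t}).$$
Without its auxiliary bounds, the S-KLR problem of [1] is the dual of minimizing $\frac12\|\omega\|^2+C\sum_i\ell_\lambda(g(x_i),y_i)$. The dual is analyzed there for all real $\lambda$, and $\lambda\ge0$ is used for training. The value $\lambda=0$ gives KLR. After rescaling, $\lambda\to+\infty$ gives the hinge loss (see also [5]), and $\lambda\to-\infty$ gives the exponential loss.

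For $F=(f_1,\dots,f_k)\in V^k$, define
$$\mathcal R_\ell(F)=\inf_h\ \mathbb E\,\ell\big(h(F(X)),Y\big),$$
where $h:\mathbb R^k\to\mathbb R$ is bounded and measurable. Put $\eta_F=\mathbb P(Y=1\mid F(X))$ and $H_\ell(q)=\inf_t[(1-q)\ell(t,0)+q\ell(t,1)]$. Then $\mathcal R_\ell(F)=\mathbb E H_\ell(\eta_F)$, so the decisions for all losses derive from the single calibrated probability $\eta_F$. We abbreviate $\mathbb E\ell(g(X),Y)$ to $\mathbb E\ell(g)$, and call $g$ a *comparator*.

For a differentiable, strictly convex loss, let $a(t)=\partial_t\ell(t,0)$ and $b(t)=-\partial_t\ell(t,1)$, and suppose both are positive. The best prediction $t(z)$ at log-odds $z$ solves $\log(a/b)=z$. With $\sigma(z)=1/(1+e^{-z})$,
$$\partial_t\ell(t(z),y)=c(z)\,(\sigma(z)-y),\qquad\text{where } c(z)=a(t(z))+b(t(z)).\tag{1}$$
A *matching loss* has the form $\Phi(t)-yt$, and for it $c\equiv1$. The loss $\ell_\lambda$ has constant $c$ only when $\lambda=0$.

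### 2.2. Previous work

Sparse models for one loss at a time include the import vector machine [3] and the optimally sparse SVMs of [9]. Bartlett and Tewari [4] describe the conflict between sparsity and probability estimation when a single margin loss is minimized.

Gopalan, Kalai, Reingold, Sharan and Wieder [6] introduced *omnipredictors*, which compete with a hypothesis class under all convex Lipschitz losses. Their construction combines a number of hypotheses polynomial in $1/\varepsilon$.

For matching losses and linear comparators, Hu, Tian and Yang [7] efficiently construct omnipredictors from $O(\varepsilon^{-2})$ scores, and ask whether one score can be enough. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz and Taherijam [8] use Brouwer's theorem to prove that, for binary matching losses, one score with a monotone link suffices. To our knowledge, neither a polylogarithmic upper bound nor an unbounded lower bound was known for general convex losses with binary labels.

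Our proofs borrow several tools. The representation of a loss as a mixture of threshold losses goes back to Schervish [10], and the constraint that convexity places on $c$ appears in Reid and Williamson [11]. Lemma 1 combines precision sampling [13], Andoni's exponential scaling [14] and random sign sketches [15]. The centers are selected by the barrier method of Spielman and Srivastava [16].

We also use the KKM lemma [12]. Let $C_1,\dots,C_m$ be closed subsets of the probability simplex $\Sigma_m$. If, for every $I$, the face spanned by the vertices in $I$ is covered by $\bigcup_{i\in I}C_i$, then the sets have a common point.

## 3. A polylogarithmic number of scores for all convex losses

### 3.1. The main result

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every distribution of $(X,Y)$, every linear space $V$ of bounded measurable functions and every $\varepsilon\in(0,1/2]$, there is $F\in V^k$ with $k\le C_0\log^3(1/\varepsilon)$ such that*
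$$\mathcal R_\ell(F)\le \mathbb E\ell(g)+\varepsilon\|g\|_\infty$$
*for every convex 1-Lipschitz loss $\ell$ and every $g\in V$.*

For example, let $\|g\|_\infty\le B$. Up to $\varepsilon B$, the cross-entropy of $\eta_F$ is at most the logistic risk of $g$. Up to the same error, thresholding $\eta_F$ at $1/2$ misclassifies with probability at most half the hinge risk of $g$. The same $\eta_F$ competes with $g$ for every shift and for all class weights in $[0,1]$.

The point of the theorem is its uniformity over distributions. On a finite training set, one generic score can memorize the data. Theorem 2 shows that no such encoding works in general.

### 3.2. A sparse version

**Proposition 1.** *Let $K$ be a kernel as in Section 2.1 and let $\varepsilon\in(0,1/2]$. There are $\lceil\varepsilon^{-2}\rceil$ input points $x_j$ and a vector $F$ of $O(\log^3(1/\varepsilon))$ scores in the span of $1$ and the $K(x_j,\cdot)$ such that*
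$$\mathcal R_\ell(F)\le\mathbb E\ell(g)+2\varepsilon(\|\omega\|+|b_0|)$$
*for every convex 1-Lipschitz $\ell$ and every $g=\omega\cdot\varphi-b_0$. For some input spaces, kernels and distributions, $\Omega(\varepsilon^{-2})$ centers are necessary, even for the hinge loss alone and with any number of scores.*

Hence, in the worst case, competing with all these losses takes the same order of kernel evaluations per prediction as competing with the SVM alone.

### 3.3. Motivation for the construction

Give weights $\theta_i$ to finitely many pairs $(\ell_i,g_i)$, and let $z=z(x)$ solve
$$\sum_i\theta_i c_i(z)\,\big(g_i(x)-t_i(z)\big)=0.\tag{2}$$
By (1) and convexity, the predictions $t_i(z)$ have weighted loss no larger than the $g_i(x)$, whatever the label. For matching losses, (2) involves only the score $\sum_i\theta_ig_i$. In general $\log c_i$ is merely Lipschitz, and approximating (2) by interpolation takes polynomially many scores.

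We therefore solve a coarse version of (2). Any first-order advantage left to the comparators forces a Gaussian combination of them to correlate with the label. Exploiting this correlation has a cost, which is paid by the comparators' convexity gap. That gap depends on the unknown label, and a small linear sketch shows how to divide the cost between the two labels.

The resulting gain is random and might favor different losses on different draws. Lemma 2 converts it into a deterministic gain at the price of few repetitions. The KKM lemma then selects weights for which every loss is satisfied.

## 4. A tight bound for the shifted logistic losses

**Theorem 2.** *Parts (i) and (ii) hold for every distribution and every linear space $V$ of bounded measurable functions.*

*(i) For every interval of shifts of length $\Lambda>0$ and every $\varepsilon>0$, there is a vector $F$ of $2\lceil3\Lambda\rceil$ scores such that $\mathcal R_{\ell_\lambda}(F)\le\inf_{g\in V}\mathbb E\ell_\lambda(g)+\varepsilon$ for all $\lambda$ in the interval.*

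*(ii) For every $B\ge1$ and $\varepsilon\in(0,1/2]$, there is a vector $F$ of $O(\log(1/\varepsilon))$ scores such that $\mathcal R_{\ell_\lambda}(F)\le\mathbb E\ell_\lambda(g)+\varepsilon B$ for all $\lambda\in\mathbb R$ and all $g\in V$ with $\|g\|_\infty\le B$.*

*(iii) There are absolute constants $c_1,C_1>0$ such that, for each integer $M\ge3$, some distribution with inputs in the unit ball of $\mathbb R^{2M}$ has the following property. For every vector $F$ of at most $c_1M$ affine functions, there are $\lambda\in\{-1,\dots,-M\}$ and $g(x)=\omega\cdot x$ with $\|\omega\|\le C_1M^{3/2}$ such that*
$$\mathcal R_{\ell_\lambda}(F)\ge\mathbb E\ell_\lambda(g)+e^{-C_1M}.$$

Taking $M$ to be a small multiple of $\log(1/\varepsilon)$ in (iii) shows that (ii) has the optimal order. It also shows that Theorem 1 requires $\Omega(\log(1/\varepsilon))$ scores. For the intervals $[-\Lambda,0]$, the linear dependence on $\Lambda$ in (i) is optimal as well.

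## 5. Concluding remarks

With binary labels and bounded comparators, the worst-case number of scores needed to compete with all convex Lipschitz losses lies between the orders $\log(1/\varepsilon)$ and $\log^3(1/\varepsilon)$. The lower bound already arises within the family of losses used by S-KLR, once negative shifts are allowed.

Several questions remain open. We do not know the exact power of the logarithm, or whether a bounded number of scores covers all nonnegative shifts. The construction uses a fixed point and knowledge of the distribution, so efficient training from samples is a separate problem. The multiclass case is also open.

## Appendix A. Proof of Theorem 1

It suffices to take $\varepsilon=e^{-L}$, with $L$ a sufficiently large integer, and to obtain error $O(\varepsilon)$ from $O(L^3)$ scores. All implied constants are absolute. The symbols $\mathbb P$ and $\mathbb E$ refer to $(X,Y)$, while $\Pr$ refers to the random construction.

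### A.1. Two auxiliary lemmas

**Lemma 1.** *For every $m$ there is a random matrix $\Pi$ with $m$ columns and $O(L^2)$ rows having the following property. Fix $\theta\in\Sigma_m$, $\tau\in[0,\infty)^m$, and $v\in\mathbb R^m$ with $|v_i|\le4\theta_i$ and $r=\|v\|_1\ge\varepsilon$. From $\Pi,\theta,\tau$ and $\Pi v$ one can estimate $W=\sum_i(v_i-\tau_i)_+$ within $r/400$, except with probability $\varepsilon^4$.*

*Proof.* Let $\alpha>0$ be a small constant. One block of $\Pi$ has $n$ rows with entries $\xi_{li}/E_i$. Here the $\xi_{li}$ are uniform signs and the $E_i$ are standard exponential variables, all independent.

Put $w_i=v_i/E_i$. Some $|w_i|$ exceeds $r/\alpha$ with probability at most $\sum_i\alpha|v_i|/r=\alpha$. The mean of $\sum_iw_i^2\mathbf 1\{|w_i|\le r/\alpha\}$ is at most
$$\sum_{i:\,v_i\ne0} v_i^2\int_{\alpha|v_i|/r}^\infty s^{-2}\,ds=r^2/\alpha .$$
Hence $\Pr(\|w\|_2>r/\alpha)\le2\alpha$.

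Call $i$ a candidate if $4\theta_i/E_i>\alpha\varepsilon$. The expected number of candidates is at most $4/(\alpha\varepsilon)$. Every other index has $|w_i|\le\alpha r$, and we set $\hat w_i=0$. For a candidate set
$$\hat w_i=\frac1n\sum_l\xi_{li}\sum_j\xi_{lj}w_j.$$
Conditionally on exponentials with $\|w\|_2\le r/\alpha$, Hoeffding's inequality bounds the probability of $|\hat w_i-w_i|>\alpha r$ by $2e^{-n\alpha^4/2}$. So a suitable $n=O(L)$ gives $\|\hat w-w\|_\infty\le\alpha r$ with probability at least $1-3\alpha$.

On this event, $\max_i(\hat w_i-\tau_i/E_i)_+$ is within $\alpha r$ of $\max_i(v_i-\tau_i)_+/E_i$. The latter has the law of $W/E_1$.

Take the median of these estimates over $O(L)$ independent blocks. Let $e_\pm$ be the $(1/2\pm4\alpha)$-quantiles of $E_1$. By Hoeffding's inequality, the median lies in $[W/e_+-\alpha r,\ W/e_-+\alpha r]$ except with probability $\varepsilon^4$. Since $e_\pm=\log2+O(\alpha)$ and $W\le r$, multiplying by $\log2$ gives error $O(\alpha r)$. ∎

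**Lemma 2.** *Let $\mathcal P\subset[0,1]$ be finite and let $\Gamma:\mathcal P\to[0,1]$ be a random function. Suppose it is nondecreasing to the left of a deterministic point and nonincreasing to its right. Put $\delta=1/(64L+32)$. There is a deterministic $\Gamma^*:\mathcal P\to[0,1]$ such that*
$$\Pr\big(\Gamma(p)\ge\Gamma^*(p)\big)\ge\delta\ \text{ for each }p,\qquad \Pr\big(\Gamma\le2\Gamma^*+\varepsilon\text{ on }\mathcal P\big)\ge15/16.$$

*Proof.* Let $\Gamma^*(p)$ be the largest $\tau\in\{0\}\cup\{2^{-j}:0\le j\le2L\}$ with $\Pr(\Gamma(p)\ge\tau)\ge\delta$.

Fix $j$ and one side of the given point. Consider the events $\{\Gamma(p)\ge2^{-j}\}$ for those $p$ on that side with $\Gamma^*(p)<2^{-j}$. They are nested, and each has probability less than $\delta$. Their union therefore has probability less than $\delta$.

With probability at least $1-2(2L+1)\delta=15/16$, none of these unions occurs. In that case $\Gamma\le2\Gamma^*+4^{-L}$. ∎

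### A.2. Reduction to finitely many regular losses

The case $g=0$ is trivial. Otherwise put $B=\|g\|_\infty$, and replace $g$ by $g/B$ and $\ell(t,y)$ by $\ell(Bt,y)/B$. We may thus assume $\|g\|_\infty\le1$. We also restrict all predictions to $[-1,1]$, which only strengthens the claim.

Up to additive functions of $y$, the convex 1-Lipschitz losses on $[-1,1]$ are totally bounded in the uniform norm. It is therefore enough to treat a finite $\varepsilon$-net $\ell_1,\dots,\ell_m$, each loss having an $\varepsilon$-optimal comparator $g_i$. The number of scores will not depend on $m$.

We may assume that $\ell_i(\cdot,0)$ is nondecreasing and $\ell_i(\cdot,1)$ is nonincreasing. Indeed, let $\tau_y$ minimize $\ell_i(\cdot,y)$. After changing the signs of $t$ and $g_i$ if necessary, $\tau_0\le\tau_1$. Replace the two functions by $\ell_i(\max(t,\tau_0),0)$ and $\ell_i(\min(t,\tau_1),1)$. This does not increase the comparator's risk. It leaves $\mathcal R_{\ell_i}$ unchanged, because predictions can be clipped to $[\tau_0,\tau_1]$.

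Next change the slopes $a_i,b_i$ by $O(\varepsilon)$ in $L^1$ so that they are continuous, $a_i$ increases strictly from $\varepsilon$ to $1$, and $b_i$ decreases strictly from $1$ to $\varepsilon$. Normalize $\ell_i(-1,y)=0$.

Now $t_i:[-L,L]\to[-1,1]$ is an increasing homeomorphism, (1) holds, and $2\varepsilon\le c_i\le2$. As functions of $z$, both $\log a_i$ and $-\log b_i$ are increasing, and their sum is $z$. Both are therefore 1-Lipschitz, and so is $\log c_i$.

Let $\mu_i$ be the image of the measure $(a_i+b_i)\,dt$ under $t\mapsto a_i/(a_i+b_i)$. It has mass at most 4, and
$$\ell_i(t_i(z),y)=\int(p-y)\,\mathbf 1\{p<\sigma(z)\}\,d\mu_i(p).\tag{A.1}$$
Define
$$R_F(p)=\inf_{\chi:\mathbb R^k\to[0,1]}\mathbb E\big[(p-Y)\chi(F(X))\big].\tag{A.2}$$
This function is 1-Lipschitz in $p$, and the infimum is attained by $\mathbf 1\{p<\eta_F\}$. Using the clipped log-odds of $\eta_F$ in (A.1) gives
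$$\mathcal R_{\ell_i}(F)\le\int R_F\,d\mu_i.\tag{A.3}$$

Let $\mathcal P=\varepsilon\mathbb Z\cap[0,1]$, and let $\bar\mu_i$ be $\mu_i$ with its points rounded down to $\mathcal P$. Rounding changes the integral of a 1-Lipschitz function by at most $4\varepsilon$.

### A.3. The random scores

Put
$$\kappa=\frac1{300e\sqrt{8L}},\qquad k_0=\lceil4/\kappa^2\rceil=O(L),\qquad N=\lceil4L/\delta\rceil=O(L^2).$$
For $\theta\in\Sigma_m$, every score has the form $\sum_i\theta_iA_ig_i$. There are three kinds of coefficient vector $A$.

1. For each mesh point $\zeta\in k_0^{-1}\mathbb Z\cap[-L,L]$, take $A_i=c_i(\zeta)$.
2. For each integer $n\in[-L,L-1]$, take $N$ independent copies of $A_i=c_i(n)s_i$. Here $s$ is a centered Gaussian vector with
$$\operatorname{Cov}(s_i,s_j)=\int_n^{n+1}\frac{c_i'(\zeta)c_j'(\zeta)}{c_i(n)c_j(n)}\,d\zeta .$$
Each $s_i$ has standard deviation at most $e$.
3. For each such $n$ and each row $l$ of the matrix in Lemma 1, take $A_i=c_i(n)\Pi_{li}$.

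Call the resulting vector $F_\theta$. It has $O(L^3)$ components, and the vectors $A$ do not depend on $\theta$. We fix $\theta$ until Section A.6.

Let $\tilde c_i$ be the piecewise linear interpolant of $c_i$ on the mesh, and put
$$\Psi(x,z)=\sum_i\theta_i\tilde c_i(z)\,\big(g_i(x)-t_i(z)\big).$$
The functions $\Psi(x,\cdot)$ are equicontinuous, nonnegative at $-L$ and nonpositive at $L$. So there is a finite set of *levels* in $[-L,L]$ such that every $x$ has a level $z$ with $|\Psi(x,z)|\le\varepsilon$. Let $Z(x)$ be the smallest such level. It is determined by the scores of the first kind and does not depend on the random coefficients.

### A.4. Moving away from a level

Fix a level $z$ and an integer $n\in[-L,L-1]$ with $z\in[n,n+1]$. Put $q=\sigma(z)$ and $\gamma_i=c_i(n)$. Both $c_i(z)/\gamma_i$ and $\tilde c_i(z)/\gamma_i$ lie in $[1/e,e]$. For $x$ with $Z(x)=z$, define
$$d_i=g_i(x)-t_i(z),\qquad v_i=\theta_i\gamma_id_i,\qquad r=\|v\|_1.$$
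Then $|v_i|\le4\theta_i$ and $r\le4$. The scores determine $\Pi v$ and the $N$ values of $\sum_is_iv_i$. Define also
$$S_y(x)=\sum_i\theta_i\big[\ell_i(g_i(x),y)-\ell_i(t_i(z),y)-c_i(z)(q-y)d_i\big],$$
$$D_y(\zeta)=\sum_i\theta_i\big[\ell_i(t_i(\zeta),y)-\ell_i(t_i(z),y)\big].$$
Every term of $S_y$ is nonnegative by convexity. The function $D_0$ is increasing, and $D_1$ is decreasing.

Given $u\in\mathbb R$, call $\zeta\in[-L,L]$ *admissible for $y$* if
$$D_y(\zeta)\le(q-y)u+S_y(x)+\varepsilon.\tag{A.4}$$

**Lemma 3.** *Let $|u|\le r/300$. There is a rule, depending on $\theta$ and $z$ but not on $x$, that returns a point admissible for both labels. Its inputs are $u$ and estimates of $O(L)$ sums $\sum_i(\pm v_i-\tau_i)_+$, where the vectors $\tau\ge0$ depend only on $\theta$ and $z$. It is correct whenever $r<\varepsilon$ or all estimates have error at most $r/400$.*

*Proof.* If $|u|\le\varepsilon$, return $z$. Suppose $u>\varepsilon$. The case $u<-\varepsilon$ is the same with all displacements reversed.

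Put $r^\pm=\sum_i(\pm v_i)_+$. The bound $|\Psi(x,z)|\le\varepsilon$ gives $r^-\le e^2r^++e\varepsilon$. Since $r>300\varepsilon$, it follows that $r^+\ge r/10$. The estimates thus have error at most $r^+/40$.

Let $\beta$ range over $\varepsilon,2\varepsilon,4\varepsilon,\dots$, up to the first value exceeding $1/\varepsilon$. Let $\rho_{iy}(\beta)$ be the largest $d\in[0,1-t_i(z)]$ with
$$\partial_t\ell_i(t_i(z)+d,y)-\partial_t\ell_i(t_i(z),y)\le\beta\gamma_i ,$$
and put
$$W_y(\beta)=\sum_i\big(v_i-\theta_i\gamma_i\rho_{iy}(\beta)\big)_+.$$
Integrating the excess slope beyond $\rho_{iy}(\beta)$ gives $S_y(x)\ge\beta W_y(\beta)$. At the largest $\beta$ we have $W_y(\beta)=0$.

The rule uses estimates $\hat r^+$ and $\hat W_y(\beta)$. Let $\beta_y$ be the smallest $\beta$ with $\hat W_y(\beta)\le\hat r^+/4$. It exists, and $W_y(\beta_y)\le r^+/3$. If $\beta_y>\varepsilon$, minimality gives $W_y(\beta_y/2)\ge r^+/5$. In either case,
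$$\beta_y r\le100\,S_y(x)+4\varepsilon.\tag{A.5}$$

Put $\rho_i=\min_y\rho_{iy}(\beta_y)$. Then
$$\sum_i\theta_i\gamma_i\rho_i\ge r^+-W_0(\beta_0)-W_1(\beta_1)\ge r/30 ,$$
so $\sum_i\theta_ic_i(z)\rho_i\ge r/(30e)\ge u$. Scale the $\rho_i$ down to numbers $d_i'$ with $\sum_i\theta_ic_i(z)d_i'=u$. By (A.5), for both labels,
$$\sum_i\theta_i\big[\ell_i(t_i(z)+d_i',y)-\ell_i(t_i(z),y)\big]\le(q-y)u+e\beta_yu\le(q-y)u+S_y(x)+\varepsilon .$$

Call the left side $D_y'$. Each $\ell_i(\cdot,0)-\ell_i(\cdot,1)$ is increasing, so by the intermediate value theorem some $\zeta\in[-L,L]$ satisfies
$$D_0(\zeta)-D_0'=D_1(\zeta)-D_1'.$$
This common value is nonpositive, because $t_i(\zeta)$ minimizes $(1-\sigma(\zeta))\ell_i(\cdot,0)+\sigma(\zeta)\ell_i(\cdot,1)$. Return $\zeta$. ∎

### A.5. A deterministic bound on the threshold risks

Write $\nu=\sum_i\theta_i\mu_i$ and $\bar\nu=\sum_i\theta_i\bar\mu_i$.

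**Lemma 4.** *There is a deterministic function $T:\mathcal P\to\mathbb R$, depending on $\theta$, such that*
$$\int T\,d\bar\nu\le\sum_i\theta_i\mathbb E\ell_i(g_i)+10\varepsilon,\qquad \Pr\big(R_{F_\theta}(p)\ge T(p)+\varepsilon\big)\le\varepsilon^2\quad\text{for all }p\in\mathcal P.$$

*Proof.* Fix a level $z$ of positive probability. Let $\mathbb E_z$ denote expectation conditional on $Z(X)=z$.

*Step 1: the comparators' advantage.* Put
$$\mathcal A_z=\sum_i\theta_i\mathbb E_z\ell_i(g_i(X),Y),\qquad \mathcal B_z=\sum_i\theta_i\mathbb E_z\ell_i(t_i(z),Y),$$
$$\psi(\zeta)=\sum_i\theta_ic_i(\zeta)\,\mathbb E_z[(Y-q)d_i].$$
Then $\mathcal A_z=\mathcal B_z-\psi(z)+\mathbb E_zS_Y$.

The mesh interpolant $\tilde\psi$ satisfies $|\tilde\psi(z)|=|\mathbb E_z[(Y-q)\Psi(X,z)]|\le\varepsilon$. With $\Delta=|\psi(z)-\tilde\psi(z)|$, we obtain
$$\mathcal A_z\ge \mathcal B_z-\Delta-\varepsilon+\mathbb E_zS_Y.\tag{A.6}$$
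By Cauchy–Schwarz, $\Delta\le k_0^{-1/2}\|\psi'\|_{L^2[n,n+1]}$.

*Step 2: one Gaussian score.* For one copy of $s$, put
$$u=\kappa\sum_is_iv_i,\qquad \bar u=u\,\mathbf 1\{|u|\le r/300\}.$$
For fixed $x$, the variable $u$ is centered Gaussian with standard deviation at most $r/(300\sqrt{8L})$. Thus $\Pr(u\ne\bar u)\le2\varepsilon^4$, and by Cauchy–Schwarz the mean of $|u-\bar u|$ is at most $\varepsilon^2$. Markov's inequality gives $\Pr(\mathbb E_z|u-\bar u|>\varepsilon)\le\varepsilon$.

As a function of $s$, the quantity $\mathbb E_z[(Y-q)u]$ is centered Gaussian with standard deviation $\kappa\|\psi'\|_{L^2[n,n+1]}\ge2\Delta$. It is at least $2\Delta$ with probability greater than $0.15$. Hence, with probability at least $1/8$,
$$\mathbb E_z[(Y-q)\bar u]\ge2\Delta-\varepsilon.\tag{A.7}$$

*Step 3: the worst admissible point.* Use $\bar u$ in (A.4). Let $\pi$ be the largest point admissible for $0$ if $Y=0$, and the smallest point admissible for $1$ if $Y=1$. These points exist by Lemma 3 applied with exact estimates. The variable $\pi$ depends on the label and is used only in the analysis. It does not depend on $\Pi$.

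Define
$$\tilde R(p)=\inf_{\zeta\in\mathbb R}\mathbb E_z\big[(p-Y)\mathbf 1\{\pi>\zeta\}\big],\qquad R^0_z(p)=\min(0,\ p-\mathbb E_zY),\qquad \Gamma=R_z^0-\tilde R .$$
The two constant indicators occur in the infimum, so $0\le\Gamma\le1$. Also, $\tilde R$ is nondecreasing and 1-Lipschitz. Thus $\Gamma$ is 1-Lipschitz, nondecreasing to the left of $\mathbb E_zY$, and nonincreasing to its right.

On the event (A.7), relations (A.1), (A.4) and (A.6) give
$$\int\tilde R\,d\nu\le \mathcal B_z+\mathbb E_zD_Y(\pi)\le \mathcal B_z-2\Delta+\mathbb E_zS_Y+2\varepsilon\le \mathcal A_z-\Delta+3\varepsilon .$$
Put $G=\int R_z^0\,d\nu-\mathcal A_z$. By (A.1) and (A.6), $G\le \mathcal B_z-\mathcal A_z\le\Delta+\varepsilon$. So, with probability at least $1/8$,
$$\int\Gamma\,d\nu\ge G+\Delta-3\varepsilon\ge2G-4\varepsilon.$$

This event meets the event of probability $15/16$ in Lemma 2. The deterministic function $\Gamma_z^*$ given by that lemma therefore satisfies $\int\Gamma_z^*\,d\bar\nu\ge G-6\varepsilon$. Consequently,
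$$\int(R_z^0-\Gamma_z^*)\,d\bar\nu\le \mathcal A_z+10\varepsilon.$$
The first claim follows with
$$T=\sum_z\mathbb P(Z=z)\,(R_z^0-\Gamma_z^*).$$

*Step 4: attaining $T$.* Call $x$ *bad* in either of two cases:

- one of the $N$ Gaussian copies has $u\ne\bar u$;
- $r\ge\varepsilon$ and one of the estimates that Lemma 1 supplies for Lemma 3 has error greater than $r/400$.

Each fixed $x$ is bad with probability $O(L^2\varepsilon^4)$.

If $x$ is not bad, Lemma 3 computes from the scores, for each copy, a point $\hat\zeta$ admissible for both labels. Then $\hat\zeta\le\pi$ if $Y=0$, and $\hat\zeta\ge\pi$ if $Y=1$. For all $p\in[0,1]$ and $\zeta\in\mathbb R$, it follows that
$$(p-Y)\mathbf 1\{\hat\zeta>\zeta\}\le(p-Y)\mathbf 1\{\pi>\zeta\}.$$

In (A.2) we may choose the copy and the threshold $\zeta$ separately on each level. Writing $\Gamma_{z,l}$ for the function $\Gamma$ of copy $l$, we obtain
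$$R_{F_\theta}(p)-T(p)\le\mathbb P(X\text{ is bad})+\sum_z\mathbb P(Z=z)\,\mathbf 1\Big\{\max_{l\le N}\Gamma_{z,l}(p)<\Gamma_z^*(p)\Big\}.$$
The right side is nonnegative. Its mean is at most $O(L^2\varepsilon^4)+(1-\delta)^N\le\varepsilon^3$. Markov's inequality proves the second claim. ∎

### A.6. Choice of the weights

The infimum in (A.2) is unchanged if $\chi$ is required to be continuous. For continuous $\chi$, the expectation is continuous in $\theta$ and in the coefficients. Hence $R_{F_\theta}(p)$ is upper semicontinuous in these variables. By Fatou's lemma,
$$Q(p,\theta)=\inf\big\{\tau:\Pr(R_{F_\theta}(p)<\tau)>1-2\varepsilon^2\big\}$$
is upper semicontinuous in $\theta$. The sets
$$O_i=\Big\{\theta\in\Sigma_m:\int Q(p,\theta)\,d\bar\mu_i(p)<\mathbb E\ell_i(g_i)+15\varepsilon\Big\}$$
are therefore open.

Lemma 4 gives $Q(\cdot,\theta)\le T+\varepsilon$, so
$$\sum_i\theta_i\Big(\int Q(p,\theta)\,d\bar\mu_i(p)-\mathbb E\ell_i(g_i)\Big)\le14\varepsilon .$$
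Every $\theta$ thus belongs to some $O_i$ with $\theta_i>0$. By compactness of the faces, the $O_i$ can be shrunk to closed sets that still satisfy the KKM condition. Hence some $\theta$ lies in all the $O_i$.

For this $\theta$, we have $\Pr(R_{F_\theta}(p)>Q(p,\theta))\le2\varepsilon^2$ for each $p$. Since $2\varepsilon^2|\mathcal P|<1$, some realization satisfies $R_{F_\theta}\le Q(\cdot,\theta)$ on all of $\mathcal P$. By (A.3),
$$\mathcal R_{\ell_i}(F_\theta)\le\mathbb E\ell_i(g_i)+19\varepsilon\qquad\text{for every }i.$$
This proves Theorem 1. ∎

## Appendix B. Proof of Proposition 1

*Upper bound.* After $j$ centers have been chosen, let $P_j$ be the projection onto the span of their feature vectors. Let $A_j$ be the second-moment operator of the residual $(I-P_j)\varphi(X)$. We maintain
$$j\|A_j\|<1,\qquad \Phi_j:=\operatorname{tr}\big[A_j(I-jA_j)^{-1}\big]\le1.$$
This holds for $j=0$, and it implies $\|A_j\|\le1/(j+1)$.

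If $A_j$ has rank at most one, a further center makes $A_{j+1}=0$. Otherwise $\|A_j\|<1/(j+1)$. Put $G=(I-(j+1)A_j)^{-1}$, and let $\xi_l$ be the eigenvalues of $A_jG$.

Adding a center with residual $w\ne0$ compresses $A_j$ to $w^\perp$. The compression of $G^{-1}$ has inverse $G-(Gw)(Gw)^\top/(w\cdot Gw)$. Taking traces after subtracting the identity gives
$$\Phi_{j+1}=\sum_l\xi_l-\frac{w\cdot A_jG^2w}{w\cdot Gw}.$$
For the residual of a random input, the numerator has mean $\sum\xi_l^2$ and the denominator has mean $\sum\xi_l$. Some center therefore gives $\Phi_{j+1}\le\sum\xi_l-\sum\xi_l^2/\sum\xi_l$.

Since $\Phi_j=\sum\xi_l/(1+\xi_l)\le1$, Cauchy–Schwarz yields $(\sum\xi_l)^2\le\sum\xi_l+\sum\xi_l^2$. Thus $\Phi_{j+1}\le1$.

Take $m=\lceil\varepsilon^{-2}\rceil$ centers and put $g'=(P_m\omega)\cdot\varphi-b_0$. Then
$$\mathbb E|g-g'|\le\|A_m\|^{1/2}\|\omega\|\le\varepsilon\|\omega\|,\qquad \|g'\|_\infty\le\|\omega\|+|b_0|.$$
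Apply Theorem 1 to the span of $1$ and the $m$ kernel functions.

*Lower bound.* Use the linear kernel on the input space $\{0,e_1,\dots,e_{2m}\}$, where the $e_j$ are orthonormal. Give the origin label $1$ and mass $1/3$. Give each $e_j$ label $0$ and mass $1/(3m)$.

All expansions over a given set of $m$ centers take the same value at the origin as at $m$ or more common points $e_j$. Any function of these expansions therefore has hinge risk at least $2/3$.

On the other hand, take $\omega=-\sum_je_j/\sqrt{2m}$ and $b_0=1-1/\sqrt{2m}$. Then $\|\omega\|+|b_0|\le2$, and the hinge risk is $2/3-1/(3\sqrt{2m})$. Hence $m=\Omega(\varepsilon^{-2})$. ∎

## Appendix C. Proof of Theorem 2

For $\ell_\lambda$ we have $a=\sigma(\lambda+t)$ and $b=\sigma(\lambda-t)$. The function $t_\lambda$ is an increasing bijection of $\mathbb R$ that fixes $0$. A dot denotes differentiation in $\lambda$ at fixed $z$.

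**Lemma 5.** *With $q=\sigma(z)$,*
$$c_\lambda(z)=\frac2{1+\sqrt{(2q-1)^2+4q(1-q)e^{-2\lambda}}},\qquad |\dot t_\lambda|\le1,\qquad 0\le\dot c_\lambda\le c_\lambda .$$
*At $t_\lambda(z)$, the second derivative of $(1-q)\ell_\lambda(\cdot,0)+q\ell_\lambda(\cdot,1)$ is $h=q(1-q)c_\lambda(2-c_\lambda)$. Moreover, $H_{\ell_\lambda}''(q)=-c_\lambda^2/h$.*

*Proof.* We have $a=qc$, $b=(1-q)c$ and $ab=e^{2\lambda}(1-a)(1-b)$. So $1/c$ is the larger root $s$ of $(s-q)(s-1+q)=q(1-q)e^{-2\lambda}$.

Differentiation gives $\dot c/c=(1-a)(1+\dot t)=(1-b)(1-\dot t)$. Thus $|\dot t|\le1$, and $\dot c/c$ is the harmonic mean of $1-a$ and $1-b$.

Finally, $h=(1-q)a(1-a)+qb(1-b)$, $dt/dq=c/h$ and $H'(q)=\ell_\lambda(t,1)-\ell_\lambda(t,0)$. These identities give the last two claims. ∎

### C.1. Proof of (i)

It suffices to find two scores for an interval $[\lambda_0,\lambda_0+1/3]$. Both sides of the claimed inequality are 1-Lipschitz in $\lambda$. We may therefore treat a fine finite grid of shifts $\lambda_i$, with nearly optimal comparators $g_i$. We write $\ell_i,t_i,c_i$ for the functions at shift $\lambda_i$.

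For $\theta\in\Sigma_m$, let $Z(x)$ solve $\sum_i\theta_it_i(Z)=\sum_i\theta_ig_i(x)$. This solution is uniformly bounded and continuous in $\theta$. Put $q=\sigma(Z)$, $d_i=g_i-t_i(Z)$, and
$$\mathcal B_i(\theta)=\mathbb E\ell_i(t_i(Z),Y),\qquad D(\theta)=\sum_i\theta_i\big(\mathcal B_i(\theta)-\mathbb E\ell_i(g_i)\big).$$
The sets $\{\theta:\mathcal B_i(\theta)-D(\theta)\le\mathbb E\ell_i(g_i)\}$ are closed and satisfy the KKM condition. Fix a common point $\theta$.

Let $\mathcal S_i(d)=\ell_i(t_i(Z)+d,Y)-\ell_i(t_i(Z),Y)-c_i(Z)(q-Y)d$. Then
$$D(\theta)=\Delta-S,\qquad \Delta=\mathbb E\Big[(Y-q)\sum_i\theta_ic_i(Z)d_i\Big],\qquad S=\mathbb E\sum_i\theta_i\mathcal S_i(d_i).\tag{C.1}$$

By Lemma 5, the arguments $\lambda_i\pm t_i(Z)$ vary with $i$ by at most $2/3$. Since $\log\sigma'$ is 1-Lipschitz, $\mathcal S_i(d)\le e^{2/3}\mathcal S_j(d)$ for all $i,j,d$.

Put $u_\tau=\sum_{j:\lambda_j>\tau}\theta_jd_j$. Since $\sum_j\theta_jd_j=0$,
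$$\Delta=\int_{\lambda_0}^{\lambda_0+1/3}\mathbb E\big[(Y-q)\dot c_\tau(Z)u_\tau\big]\,d\tau .$$
Choose $\tau$ at which the integrand is at least $3\Delta$, and let
$$F=\Big(\sum_j\theta_jg_j,\ \sum_{j:\lambda_j>\tau}\theta_jg_j\Big).$$
These two scores determine $Z$ and $u_\tau$.

For loss $i$, predict $t_i(Z)+\kappa_iu_\tau$, where $\kappa_i=\dot c_\tau(Z)/(3c_i(Z))$. By Lemma 5, $0\le\kappa_i\le e^{1/3}/3$. Convexity and $\mathcal S_i(0)=0$ give
$$\mathcal S_i(\kappa_iu_\tau)\le\kappa_i\sum_j\theta_j\mathcal S_i(d_j)\le\frac e3\sum_j\theta_j\mathcal S_j(d_j).$$
The risk of this prediction is therefore at most
$$\mathcal B_i(\theta)-\Delta+S=\mathcal B_i(\theta)-D(\theta)\le\mathbb E\ell_i(g_i).$$
∎

### C.2. Proof of (ii)

Put $L=\log(1/\varepsilon)$. It suffices to obtain error $O(\varepsilon B)$.

For $\lambda\le-L$, the prediction $0$ has loss at most $\varepsilon$. Part (i) covers $[-L,L]$ with $O(L)$ scores.

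For $[L,L+B]$, take a fine grid of shifts, with comparators that are nearly optimal subject to $\|g_i\|_\infty\le B$. Choose $\theta$ as in Section C.1. The identity (C.1) does not require a short interval.

Lemma 5 gives $|c_i-c_L|\le2\varepsilon$, where $c_L$ is the function at shift $L$. All the $t_i(Z)$ have the same sign, so $\sum_i\theta_i|t_i(Z)|=|\sum_i\theta_ig_i|\le B$. Hence
$$D(\theta)\le\Delta\le2\varepsilon\,\mathbb E\sum_i\theta_i|d_i|\le4\varepsilon B.$$
The single score $\sum_i\theta_ig_i$ thus covers this interval.

Finally, let $\lambda>\lambda'=L+B$. We have $\ell_\lambda\le\ell_{\lambda'}+\lambda-\lambda'$ everywhere, and $\ell_\lambda\ge\ell_{\lambda'}+\lambda-\lambda'-\varepsilon$ on $[-B,B]$. The guarantee at $\lambda'$ therefore extends to $\lambda$. ∎

### C.3. Proof of (iii)

Let $J$ be uniform on $\{1,\dots,M\}$. Let $U$ be independent of $J$ and uniform on the unit sphere of $\mathbb R^M$. Put
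$$q_j=e^{-2j},\qquad \alpha_j=e^{3(j-M)/4},\qquad \delta_j=e^{-M-5j/4}\le q_j/2 ,$$
$$X=(e_J,\ \alpha_JU)/\sqrt2,\qquad \mathbb P(Y=1\mid J,U)=q_J+\delta_JU_J ,$$
where $e_j$ is the $j$th coordinate vector.

Let $\ell_i$ now have shift $-i$, and write $H_i=H_{\ell_i}$. The symbol $\asymp$ denotes equality up to absolute constant factors. For $q\in[q_j/2,3q_j/2]$, Lemma 5 gives
$$c\asymp\min(1,e^{j-i}),\qquad h\asymp q_jc,\qquad |H_i''|\asymp c/q_j.$$
Therefore
$$h\,\alpha_j^2\asymp e^{-3M/2-i/2}e^{-|i-j|/2},\qquad |H_i''|\,\delta_j^2\asymp e^{-2M-i/2}e^{-|i-j|/2}.\tag{C.2}$$
Write $G_i=M^{-2}e^{-2M-i/2}$.

*The scores.* Any vector $F$ of $k$ affine scores is a function of $(J,PU)$ for some orthogonal projection $P$ of rank at most $k$. By symmetry, $\mathbb E[U\mid PU]=PU$, and $(PU)_j$ has mean $0$ and variance $P_{jj}/M$. Taylor's theorem and (C.2) give
$$\mathcal R_{\ell_i}(F)\ge\mathbb EH_i\big(q_J+\delta_J(PU)_J\big)\ge\mathbb EH_i(q_J)-O(G_i)\sum_je^{-|i-j|/2}P_{jj}.$$
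Since $\sum_jP_{jj}\le k$, averaging the last sum over $i$ shows that some $i$ satisfies
$$\mathcal R_{\ell_i}(F)\ge\mathbb EH_i(q_J)-O(k/M)\,G_i.\tag{C.3}$$

*The comparator.* For this $i$, let $t_j,c_j,h_j$ be the quantities of Lemma 5 at $q_j$. For $\beta\in[0,1]$, the function $g=t_J+\beta\alpha_JU_i$ is linear in $X$. Since $\sigma(t_j-i)=q_jc_j$, we have $|t_j|=O(M)$. Its coefficient vector therefore has norm $O(M^{3/2})$.

The second derivative of $\ell_i$ changes by at most a factor $e$ over distance $1$. Also, $\mathbb E[U_jU_i]=\mathbf 1\{i=j\}/M$ and $\mathbb E[U_jU_i^2]=0$. Hence
$$\mathbb E\ell_i(g)\le\mathbb EH_i(q_J)-\frac{\beta c_i\delta_i\alpha_i}{M^2}+\frac{e\beta^2}{2M^2}\sum_jh_j\alpha_j^2 .$$
Here $c_i\delta_i\alpha_i\asymp e^{-7M/4-i/2}$, and the last sum is $O(e^{-3M/2-i/2})$ by (C.2). Taking $\beta$ to be a small constant times $e^{-M/4}$ yields
$$\mathbb E\ell_i(g)\le\mathbb EH_i(q_J)-\Omega(G_i).$$

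If $k\le c_1M$ with $c_1$ small enough, comparison with (C.3) leaves a gap $\Omega(G_i)$. This is at least $e^{-C_1M}$ for a suitable $C_1$. ∎
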